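# Kernel Approximation in $n^{4/3+o(1)}$ Time and Memory at Every Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian kernel matrix is nearly low-rank when its scale parameter is small and nearly block-diagonal when it is large. We ask how much memory it needs in between. We prove that for any $n$ points in any dimension $d$, and at any bandwidth, the Gaussian or Laplacian kernel matrix is within vanishing relative Frobenius error of $WW^T$, where $W$ is nonnegative and has $n^{4/3+o(1)}$ nonzero entries. The factor can be computed in time $d\,n^{4/3+o(1)}$. Low-rank approximation and MEKA need $\Omega(n^2)$ memory in the worst case. On every data set, our cost is nearly linear at all but a bounded number of dyadic bandwidths. The exceptions are real: some kernel matrices require $n^{5/4}$ nonzeros. For the Gaussian kernel we also determine the worst-case memory per point as a function of the dimension. It is $(3\sqrt3/4)^{d+o(d)}$.

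**Keywords:** kernel approximation, sparse factorization, random features, kernel methods

## 1. Introduction

A kernel machine on $n$ points works with a dense $n\times n$ matrix $G$. Large problems are handled by replacing $G$ with a compact representation that can be applied to a vector in time proportional to its size. The usual choice is a low-rank factorization.

Si, Hsieh, and Dhillon (2017) questioned this choice. They observed that a shift-invariant kernel matrix passes from low-rank to block-diagonal structure as the scale parameter $\gamma$ grows. Their method, MEKA, combines the two structures, and in experiments it has small relative error $\|G-\tilde G\|_F/\|G\|_F$ over a wide range of $\gamma$. This raises a basic question. Does a kernel matrix stay compressible throughout the transition, on every data set, and if so in what form?

We show that it does, as a sum of rank-one matrices on *overlapping* clusters. Equivalently, $G\approx WW^T$ with $W$ sparse. Let $\mu(\gamma)\in[1/n,1]$ be the mean squared entry of $G$. At a fixed relative error we obtain the following results.

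- **A cube-root law.** Random Fourier features use about $1/\mu$ numbers per point. We use $n^{o(1)}\mu^{-1/3}\le n^{1/3+o(1)}$, and the construction time obeys the same bound up to a factor $d$ (Theorem 8).
- **A short transition.** For every data set, the cost per point is $n^{\delta+o(1)}$ at all but $1/\delta$ of the scales $\gamma=2^j$ (Corollary 9).
- **An unavoidable cost.** Some data sets and bandwidths require $n^{1/4}$ nonzeros per point (Theorem 12).
- **The exact rate in the dimension.** For the Gaussian kernel on $\mathbb R^d$, the worst-case memory per point is $(27/16)^{d/2}e^{O(\sqrt d)}\approx1.299^d$, with no dependence on $n$ or $\gamma$ (Theorems 4 and 11).

The main ingredient is a dimension-free inequality for Gaussian mixtures (Theorem 3), proved by an entropy argument.

Section 2 reviews earlier work, and Section 3 explains why the existing formats do not suffice. Section 4 shows that sparse factors exist, and Section 5 computes them quickly. Lower bounds are in Section 6 and open questions in Section 7.

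## 2. Related Research

**Low-rank and block structure.** The Nyström method (Williams and Seeger, 2001) and its successors (Musco and Woodruff, 2017) compete with the best low-rank approximation, which is itself poor at large $\gamma$. MEKA and block basis factorization (Wang et al., 2019) use local bases on disjoint clusters. Chen et al. (2021) combine a sparse and a low-rank matrix for attention. The fast Gauss transform (Greengard and Strain, 1991) works at all bandwidths, at a cost exponential in $d$.

**Random features.** Rahimi and Recht (2007) introduced both Fourier features and random binning. For the Laplacian kernel, $N$ random binnings have expected squared error at most $\sum_{ij}G_{ij}/N$. This gives $O(\mu(\gamma/2)/\mu(\gamma))=O(\sqrt n)$ nonzeros per point, and it is the closest earlier result. Binning does not apply to the Gaussian kernel, for which we know of no published subquadratic bound covering all data sets and bandwidths. We start from the positive random features of Choromanski et al. (2021). Zhang (2026) obtains sparse features by discretizing and truncating the corresponding integral.

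**Hashing.** Kernel density estimation gives fast products with nonnegative vectors (Backurs et al., 2021). It also gives products with arbitrary vectors in time about $dn^{1.89}$ when $\sum_{ij}G_{ij}=O(n)$ (Indyk et al., 2025). These guarantees concern individual products and are not comparable with ours.

**Borrowed techniques.** Our recursion resembles the recentered filter trees of Andoni et al. (2017). It uses the hash of Datar et al. (2004), splitting and Russian roulette (Kahn and Harris, 1951), and Maurey's sampling argument (Pisier, 1981). The integral bounded in Theorem 3 is Gallager's (1965) function of a Gaussian channel, which Arıkan (1996) related to moments of list sizes.

## 3. Preliminaries and Motivation

For $x_1,\dots,x_n\in\mathbb R^d$ with $n\ge2$, put
$$D_{ij}=\|x_i-x_j\|^2,\qquad G_\gamma=(e^{-\gamma D_{ij}})_{ij},\qquad \mu(\gamma)=\|G_\gamma\|_F^2/n^2 .$$
The function $\mu$ is nonincreasing. Our bounds are stated through
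$$k(\gamma)=\min\Big\{\mu(\gamma)^{-1/3},\ \frac{\mu(\gamma/2)}{\mu(\gamma)}\Big\}\in[1,n^{1/3}].$$
By rescaling the points we usually take $\gamma=1$ and write $G,\mu,k$.

The symbol $\circ$ denotes the entrywise product, and $J$ is the all-ones matrix. For a vector $v$, $s(v)$ is its number of nonzeros, and $v_S$ is $v$ with the entries outside $S$ set to zero. Running times count operations on reals, including elementary functions, rounding and random draws. Define
$$\mathrm{mem}_\epsilon(G)=\min\{\mathrm{nnz}(W):\ W\text{ real},\ \|G-WW^T\|_F\le\epsilon\|G\|_F\}.$$
The matrix $WW^T$ is positive semidefinite and can be applied in $O(\mathrm{nnz}(W))$ time.

MEKA stores a basis of $k_s\le n_s$ vectors for each cluster of $n_s$ points. For each pair of clusters, it either stores a dense $k_s\times k_t$ link block or sets the corresponding block of $\tilde G$ to zero.

**Proposition 1** *For large $n$, there is a Gaussian kernel matrix on which dense low-rank factors, block-diagonal matrices and MEKA each need $\Omega(n^2)$ memory to reach relative error $1/5$.*

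**Proof** A regular simplex gives $G=(1-n^{-1/2})I+n^{-1/2}J$, with $\|G\|_F^2<2n$. The squared error must therefore be below $0.08n$. All eigenvalues of $G$ are at least $1-n^{-1/2}$, so $\tilde G$ has rank at least $0.9n$. All entries of $G$ are at least $n^{-1/2}$, so $\tilde G$ has at most $0.08n^2$ zeros. This settles the first two formats. In MEKA we have $\sum_sk_s\ge0.9n$, so the stored links have at least $(0.9n)^2-0.08n^2$ entries. ■

A sparse plus low-rank matrix handles this example, but Theorem 12 gives one where that format is also expensive. Table 1 compares the methods.

| Format | Worst-case memory |
|---|---|
| Low-rank, block-diagonal, MEKA | $\Theta(n^2)$ |
| Sparse plus low-rank, parts of norm $O(\Vert G\Vert_F)$ | at least $n^{1.57}$ |
| Random binning (Laplacian kernel) | $O(n^{3/2})$ |
| Sparse factor (this paper) | between $n^{5/4}$ and $n^{4/3+o(1)}$ |

Table 1: Memory for a small fixed relative error, over all data sets, dimensions and bandwidths.

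## 4. Sparse Factor Approximation

We write $G$ as an average of positive rank-one matrices, cut each of them into nearly constant pieces, and sample the pieces.

### 4.1 Cutting Positive Features

For $\sigma>0$, a center $c\in\mathbb R^d$ and $g\sim N(0,I)$, define the random vector $\phi^{\sigma,c}$ by
$$\phi_i=\exp\big(\sqrt{2\sigma}\,\langle g,x_i-c\rangle-2\sigma\|x_i-c\|^2\big).$$
The Gaussian moment generating function gives
$$\mathbb E\,\phi_i\phi_j=e^{-\sigma D_{ij}},\qquad \mathbb E\,\phi_i^2\phi_j^2=e^{8\sigma\langle x_i-c,\,x_j-c\rangle}.\tag{1}$$
The entrywise product of independent vectors $\phi^{\sigma,0}$ and $\phi^{\sigma',0}$ has the law of $\phi^{\sigma+\sigma',0}$.

Call a measurable function $\Phi\ge0$ *2-homogeneous* if $\Phi(tv)=t^2\Phi(v)$ for all $t\geq0$. For such $\Phi$, the substitution $z=c+g/\sqrt{8\sigma}$ gives
$$\mathbb E\,\Phi(\phi^{\sigma,c})=\int\Phi(\psi(z))\,dz,\qquad\psi_i(z)=(4\sigma/\pi)^{d/4}e^{-2\sigma\|z-x_i\|^2}.\tag{2}$$
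In particular, the expectation does not depend on $c$.

To *cut $\phi$ at width $h$*, draw $u$ uniformly from $[0,h)$ and group the indices by the value of $\lfloor(\ln\phi_i+u)/h\rfloor$. Multiplying $\phi$ by a positive scalar does not change the law of this partition.

**Lemma 2** *The groups $S$ of the cut satisfy $\mathbb E\sum_S\phi_S\phi_S^T=G_\sigma\circ P$. The matrix $P$ does not depend on $c$, has entries in $[0,1]$, and satisfies $1-P_{ij}\le\sqrt{2\sigma D_{ij}}/h$.*

**Proof** Given $g$, the indices $i,j$ share a group with probability $(1-|\Delta|/h)_+$, where $\Delta=\ln(\phi_i/\phi_j)$. Reweighting by $\phi_i\phi_je^{\sigma D_{ij}}$ shifts $g$ by $\sqrt{2\sigma}(x_i+x_j-2c)$. Under the shifted law, $\Delta\sim N(0,2\sigma D_{ij})$. ■

Let $\bar D=\|G\|_F^{-2}\sum_{ij}G_{ij}^2\ln(1/G_{ij})$. Jensen's inequality and Lemma 2 give, for $\sigma\le1$,
$$2\bar D\le\ln(1/\mu)\le\ln n,\qquad\|G-G\circ P\|_F\le\frac{\sqrt{2\bar D}}h\|G\|_F.\tag{3}$$

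Suppose a positive vector $v$ varies by a factor of at most $e^H$ on each part $S$ of a partition. We have $\|v_S\|^2\le(\max_Sv)^{2/3}\sum_{i\in S}v_i^{4/3}$ and $|S|\le(\min_Sv)^{-4/3}\sum_{i\in S}v_i^{4/3}$. Hence
$$\sum_S\|v_S\|^2\sqrt{|S|}\le e^H\sum_S\|v_S\|_{4/3}^2\le e^H\|v\|_{4/3}^2.\tag{4}$$
The left side will govern the cost of sampling. We therefore need to bound
$$\Gamma=\mathbb E\,\|\phi^{1,0}\|_{4/3}^2 .$$

### 4.2 The Cube-Root Inequality

We use de Bruijn's identity for the Ornstein–Uhlenbeck flow (Bakry et al., 2014; see also Lehec, 2013). Suppose $Z$ has a smooth positive density $\varrho$ with respect to $N(0,I)$, and $\ln\varrho$ has bounded first and second derivatives. Let $Z_t=\sqrt t\,Z+\sqrt{1-t}\,g'$, with $g'$ an independent standard Gaussian. Then
$$\mathrm{KL}\big(Z\,\|\,N(0,I)\big)=\frac12\int_0^1\mathbb E\,\big\|\mathbb E[\nabla\ln\varrho(Z)\mid Z_t]\big\|^2dt.\tag{5}$$

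**Theorem 3** *Every data set satisfies*
$$\Gamma\le n^{3/2}\mu^{1/3}.\tag{6}$$
*Moreover, $\Gamma^2\le n\|G\|_F^2\min\{k,(27/16)^{d/2}\}$ and $\bar D\le d/4$.*

**Proof** Put $y_i=\sqrt8\,x_i$ and
$$L_i(z)=e^{\langle y_i,z\rangle-\|y_i\|^2/2},\qquad f=\frac1n\sum_iL_i^{2/3},\qquad A=\mathbb E f(g)^{3/2}.$$
Since $\phi_i^2=L_i(g)$, we have $\Gamma=n^{3/2}A$. So (6) says that $A^3\le\mu$.

*Step 1: two samples from a tilted posterior.* Let $Z$ have density $f^{3/2}/A$ with respect to $N(0,I)$. Given $Z$, draw indices $U,V$ independently with probabilities $L_i(Z)^{2/3}/(nf(Z))$. Set $X=y_U$, $Y=y_V$ and $\bar X=\mathbb E[X\mid Z]=\frac32\nabla\ln f(Z)$.

Write $\mathcal I$ for mutual information and $\mathcal H$ for entropy. Let $\delta=\ln n-\mathcal H(U)\ge0$. Let $\kappa$ be the average over $U$ of the KL divergence of the law of $Z$ given $U$ from $N(y_U,I)$. The definitions give
$$\delta+\mathcal I(U;Z)=\tfrac23\mathbb E\ln L_U(Z)-\mathbb E\ln f(Z),$$
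$$\kappa=\mathcal I(U;Z)+\tfrac32\mathbb E\ln f(Z)-\ln A-\mathbb E\ln L_U(Z).$$
Combining the two,
$$-\ln A=\kappa+\tfrac12\mathcal I(U;Z)+\tfrac32\delta.\tag{7}$$
On the other hand, $\mu=n^{-2}\sum_{ij}e^{-\|y_i-y_j\|^2/4}$. Jensen's inequality under the law of $(U,V)$ gives
$$-\ln\mu\le2\delta+\mathcal I(U;V)+\tfrac14\mathbb E\|X-Y\|^2.\tag{8}$$

*Step 2: computing the information terms.* Consider the law of $Z$, its law given $U$, and its law given $(U,V)$. Their densities with respect to $N(0,I)$ are proportional to
$$f^{3/2},\qquad L_U^{2/3}f^{1/2},\qquad L_U^{2/3}L_V^{2/3}f^{-1/2}.$$
All three satisfy the hypotheses of (5). Their logarithmic gradients at $Z$ are $\bar X$, $(2X+\bar X)/3$ and $(2X+2Y-\bar X)/3$.

Let $\bar X_t=\mathbb E[X\mid Z_t]$, and define
$$a=X-\bar X,\quad a'=Y-\bar X,\quad b=\bar X-\bar X_t,\quad b_1=\mathbb E[b\mid Z_t,U],\quad b_2=\mathbb E[b\mid Z_t,U,V].$$
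We use the inner product $(p,q)=\int_0^1\mathbb E\langle p,q\rangle\,dt$, and put
$$\alpha=(a,a)=(a',a'),\qquad\beta=(b,b),\qquad\beta_j=(b_j,b_j).$$
The vectors $a,a',b$ are mutually orthogonal. Moreover $a+b=X-\bar X_t$ is a function of $(Z_t,U)$, and $a+a'+2b$ is a function of $(Z_t,U,V)$. Therefore
$$(a+b,\,b_1)=\beta,\qquad(a+a'+2b,\,b_2)=2\beta.$$

For the three laws, the conditional expectations in (5) are
$$\bar X_t,\qquad\bar X_t+\frac{2(a+b)+b_1}3,\qquad\bar X_t+\frac{2(a+a'+2b)-b_2}3.$$
Both fractions have mean zero given $Z_t$. Subtracting the first instance of (5) from the other two yields
$$\mathcal I(U;Z)=\frac{4\alpha+8\beta+\beta_1}{18},\qquad\mathcal I(U,V;Z)=\frac{8\alpha+8\beta+\beta_2}{18}.$$
To compute $\kappa$, apply (5) to $Z-y_U$ given $U$. This subtracts $X$ from the second conditional expectation and leaves $(b_1-a-b)/3$. Thus
$$\kappa=\frac{\alpha-\beta+\beta_1}{18}.$$

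*Step 3: comparison.* Since $U,V$ are independent given $Z$,
$$\mathcal I(U;V)=2\mathcal I(U;Z)-\mathcal I(U,V;Z)\le\frac{4\beta+\beta_1}9.$$
Also $\mathbb E\|X-Y\|^2=2\alpha$. Now (8) and (7) give
$$-\ln\mu\le2\delta+\frac\alpha2+\frac{4\beta}9+\frac{\beta_1}9\le\frac{9\delta}2+\frac\alpha2+\frac\beta2+\frac{\beta_1}4=-3\ln A.$$
This proves (6).

*Step 4: the remaining bounds.* From $\|\phi\|_{4/3}^2\le\|\phi\|_1\|\phi\|_2$, Cauchy–Schwarz and (1), we get $\Gamma^2\le n\sum_{ij}G_{ij}=n^3\mu(1/2)$. Together with (6), this gives $\Gamma^2\le nk\|G\|_F^2$.

Next let $F(z)=\sum_ie^{-(8/3)\|z-x_i\|^2}$. By (2) and Cauchy–Schwarz,
$$\Gamma^2=(4/\pi)^d\Big(\int F^{3/2}\Big)^2\le(4/\pi)^d\int F\int F^2=(9/8)^{d/2}\,n\sum_{ij}e^{-4D_{ij}/3}.$$
The function
$$s^{d/2}\sum_{ij}e^{-sD_{ij}}=(4\pi)^{-d/2}\int\Big|\sum_je^{\mathrm i\langle\omega,x_j\rangle}\Big|^2e^{-\|\omega\|^2/(4s)}d\omega$$
is nondecreasing in $s$. Comparing $s=4/3$ with $s=2$ contributes a further factor $(3/2)^{d/2}$, for a total of $(27/16)^{d/2}$. Differentiating at $s=2$ gives $\bar D\le d/4$. ■

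### 4.3 Existence of Sparse Factors

**Theorem 4** *For every Gaussian kernel matrix and every $\epsilon\in(0,1)$,*
$$\mathrm{mem}_\epsilon(G)\le n\,\min\{k,(27/16)^{d/2}\}\,\exp\Big(O\big(\epsilon^{-1}\sqrt{\min\{d,\ln n\}}\big)\Big).$$
*The bound is achieved by a nonnegative $W$.*

**Proof** Cut $\phi^{1,0}$ at width $h=1+2\sqrt{2\bar D}/\epsilon$. Let $\nu(E)$ be the expected number of pieces $\phi_S$ that lie in a set $E$ of vectors. By Lemma 2 and (3), $\int vv^Td\nu$ is within $\frac\epsilon2\|G\|_F$ of $G$. By (4),
$$T:=\int\|v\|^2\sqrt{s(v)}\,d\nu\le e^h\Gamma.$$

Set $\eta=\epsilon^2\|G\|_F^2/(12T)$, and draw a Poisson process of intensity $\|v\|^2(\eta\sqrt{s(v)})^{-1}d\nu$. For each sampled $v$, give $W$ the column $\eta^{1/2}s(v)^{1/4}v/\|v\|$. Then
$$\mathbb E\,WW^T=\int vv^Td\nu,\qquad\mathbb E\|WW^T-\mathbb E\,WW^T\|_F^2=\eta T,\qquad\mathbb E\,\mathrm{nnz}(W)=T/\eta.$$
By Markov's inequality, some outcome has deviation at most $\frac\epsilon2\|G\|_F$ and at most $36T^2/(\epsilon^2\|G\|_F^2)$ nonzeros. Theorem 3 and (3) finish the proof. ■

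**Corollary 5** *Let $G=\int G_\gamma\,d\rho(\gamma)$ for a probability measure $\rho$ on $[0,\infty)$. For fixed $\epsilon$, $\mathrm{mem}_\epsilon(G)\le n^{4/3+o(1)}$.*

**Proof** Repeat the last proof with $\phi^{\gamma,0}$, where $\gamma\sim\rho$. The function $t\sqrt{\ln(1/t)}$ is concave on $[0,1]$. By Lemma 2, the bias in entry $(i,j)$ is therefore at most $G_{ij}\sqrt{2\ln(1/G_{ij})}/h$, and the bounds in (3) still apply.

By (6), $T\le e^hn^{5/6}\int\|G_\gamma\|_F^{2/3}d\rho$. The entries of $G_\gamma$ are monotone in $\gamma$, so $\langle G_\gamma,G_{\gamma'}\rangle\ge t^2$ whenever both matrices have norm at least $t$. Hence $\rho\{\gamma:\|G_\gamma\|_F\ge t\}\le\|G\|_F/t$. Integrating this tail bound gives $T\le3e^hn^{5/6}\|G\|_F^{2/3}$, and $\|G\|_F^2\ge n$ gives the claim. ■

By Schoenberg (1938), every continuous normalized radial kernel that is positive definite in all dimensions is such a mixture. This includes the Matérn and rational quadratic kernels. On a finite set, $\ell_1$ distances are squared Euclidean distances of another point set, so the bounds that do not involve $d$ also cover the Laplacian kernel.

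## 5. Fast Sparse Factor Approximation

The proof of Theorem 4 gives no fast way to find the pieces. We now introduce the scale parameter in small increments. Each increment needs only $n^{o(1)}$ features per cluster, provided the features are centered inside that cluster. After each increment we thin the list of clusters.

### 5.1 The Algorithm

Take $n$ large, and set
$$\ell=\ln n,\qquad\theta=\ell^{-1/10},\qquad h=\ell^{3/4},\qquad M=\lceil\ell^2e^{100\theta\ell}\rceil.$$
Let $\tau_0=0$, $\tau_1=\ell^{-4}$ and $\tau_{r+1}=\min\{1,(1+\theta)\tau_r\}$ for $r\ge1$. The sequence reaches $\tau_m=1$ with $m=O(\ell^{1/10}\ln\ell)$. Put $\sigma_r=\tau_r-\tau_{r-1}$ and $H=mh$. Both $M$ and $e^H$ are $n^{o(1)}$.

After stage $r$, a list $\mathcal W_r$ of sparse vectors represents the matrix
$$Y_r=\sum_{w\in\mathcal W_r}ww^T\circ G_{1-\tau_r}.$$
Write $a_r(v)=\|vv^T\circ G_{1-\tau_r}\|_F$.

These norms are cheap to estimate. If $i,j$ are drawn independently with probabilities $v_i^2/\|v\|^2$, then $a_r(v)^2=\|v\|^4\,\mathbb E\,e^{-2(1-\tau_r)D_{ij}}$. The sampled quantity lies in $[0,1]$, and its mean is at least $\Pr(i=j)\ge1/s(v)$. By Chernoff's bound, $O(s(v)\ell)$ samples give an estimate $\hat a(v)$ within a factor 2 of $a_r(v)$, except with probability $n^{-3}$. The all-ones vector with $r=0$ gives such an estimate $\hat F$ of $\|G\|_F$.

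**Algorithm 1** (Sparse factor approximation)

1. *Cluster.* Draw $q=\lceil3\log_2n\rceil$ independent pairs $(g,u)$, with $g\sim N(0,I)$ and $u$ uniform in $[0,\ell^2)$. Group together the points that agree in all $q$ values $\lfloor(\langle g,x_i-x_1\rangle+u)/\ell^2\rfloor$. Let $\mathcal W_0$ hold the indicator vectors of the groups. Compute $\hat F$.
2. For $r=1,\dots,m$:
   - *Split.* For each $w\in\mathcal W_{r-1}$, choose a data point $c$ in its support. Repeat $M$ times independently: draw $\phi=\phi^{\sigma_r,c}$ on the support of $w$, cut $\phi$ at width $h$, and add all pieces $M^{-1/2}(w\circ\phi)_S$ to a list $\mathcal V_r$.
   - *Thin.* Compute $\hat T=\sum_{v\in\mathcal V_r}\hat a(v)\sqrt{s(v)}$ and $\eta=\hat F^2/(\ell^2\hat T)$. Independently for each $v\in\mathcal V_r$, put $v/\sqrt{p_v}$ into $\mathcal W_r$ with probability $p_v=\min\{1,\hat a(v)/(\eta\sqrt{s(v)})\}$.
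3. Return the matrix $W$ whose columns are the vectors of $\mathcal W_m$.

Since $G_0=J$, the output satisfies $WW^T=Y_m$.

### 5.2 Analysis

We analyze the process in which any estimate that is off by more than a factor 2 is replaced by the true value. The proof of Theorem 8 accounts for this change.

**Lemma 6** *Let $\phi=\phi^{\sigma_1,0}\circ\dots\circ\phi^{\sigma_r,0}$, with independent factors. Let $\mathcal P$ be the common refinement of the initial clustering and of independent cuts of the $r$ factors. For every 2-homogeneous $\Phi$,*
$$\mathbb E\sum_{w\in\mathcal W_r}\Phi(w)=\mathbb E\sum_{v\in\mathcal V_r}\Phi(v)=\mathbb E\sum_{S\in\mathcal P}\Phi(\phi_S).$$

**Proof** Thinning preserves the expected sum, because $p_v\Phi(v/\sqrt{p_v})=\Phi(v)$. Splitting $w$ produces the expected sum $\Phi'(w)=\mathbb E\sum_S\Phi((w\circ\phi^{\sigma_r,c})_S)$. After averaging over the cut, the expression inside is 2-homogeneous in $\phi^{\sigma_r,c}$. By (2) we may therefore take $c=0$. Since $\Phi'$ is 2-homogeneous in $w$, induction on $r$ applies. ■

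In this lemma $\phi$ has the law of $\phi^{\tau_r,0}$, and it varies by a factor of at most $e^H$ on each part of $\mathcal P$. We use this to show that the cube-root bound holds at every intermediate stage.

**Lemma 7** *Let $T_r=\sum_{v\in\mathcal V_r}a_r(v)\sqrt{s(v)}$. Then $\mathbb E\,T_r\le e^H\sqrt{nk}\,\|G\|_F$.*

**Proof** Write $\tau=\tau_r$. For $t\ge0$, define
$$Q(t)=\mathbb E\sum_{S\in\mathcal P}\Big(|S|\sum_{i,j\in S}\phi_i^2\phi_j^2e^{-tD_{ij}}\Big)^{1/2}.$$
By Lemma 6, $\mathbb E\,T_r=Q(2-2\tau)$. By Hölder's inequality, $Q$ is log-convex.

For $i,j\in S$ we have $|S|\phi_i\phi_j\le e^{2H}\|\phi_S\|^2$. Cauchy–Schwarz and (1) then give
$$Q(t)\le e^H\big(\mathbb E\|\phi\|^2\big)^{1/2}\Big(\mathbb E\sum_{ij}\phi_i\phi_je^{-tD_{ij}}\Big)^{1/2}=e^Hn^{3/2}\mu\Big(\frac{\tau+t}2\Big)^{1/2}.\tag{9}$$
In particular, $\mathbb E\,T_r\le e^Hn^{3/2}\mu(1/2)^{1/2}$.

For the other bound, (9) gives $Q(2-\tau)\le e^Hn^{3/2}\mu^{1/2}$. Applying (4), then (6) for the points $\sqrt\tau\,x_i$, and then Jensen's inequality gives
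$$Q(0)\le e^Hn^{3/2}\mu(\tau)^{1/3}\le e^Hn^{3/2}\mu^{\tau/3}.$$
Interpolating between $t=0$ and $t=2-\tau$, we obtain $Q(2-2\tau)\le e^Hn^{3/2}\mu^{\zeta}$, where
$$\zeta=\frac{1-\tau+\tau^2/3}{2-\tau}=\frac13+\frac{(1-\tau)^2}{3(2-\tau)}\ge\frac13 .$$
Thus $\mathbb E\,T_r\le e^Hn^{3/2}\min\{\mu^{1/3},\mu(1/2)^{1/2}\}=e^H\sqrt{nk}\,\|G\|_F$. ■

**Theorem 8** *Let $G$ be the Gaussian or Laplacian kernel matrix of any $n$ points in $\mathbb R^d$, at any $\gamma>0$. With probability $1-o(1)$, Algorithm 1 runs in time $d\,n^{1+o(1)}k(\gamma)$ and returns $W\ge0$ with*
$$\|G-WW^T\|_F\le o(1)\,\|G\|_F,\qquad\mathrm{nnz}(W)\le n^{1+o(1)}k(\gamma)\le n^{4/3+o(1)}.$$
*The $o(1)$ terms depend only on $n$. For the Laplacian kernel, $k$ is defined with $D_{ij}=\|x_i-x_j\|_1$.*

**Proof** *Size and time.* Given $\mathcal V_r$ and the estimates, the expected number of nonzeros in $\mathcal W_r$ is at most $\hat T/\eta\le16\ell^2T_r^2/\|G\|_F^2$. Apply Markov's inequality with a factor $\ell$ to this count and to $T_r$, and use Lemma 7. With probability $1-2m/\ell$, every $\mathcal W_r$ then has at most $16\ell^5e^{2H}nk$ nonzeros.

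Stage $r$ costs $Md\,\ell^{O(1)}$ per nonzero of $\mathcal W_{r-1}$, which gives the running time. On this event fewer than $n^2$ estimates are made. So, except with additional probability $1/n$, none is replaced, and the analyzed process is the actual algorithm.

*Wide clusters.* For $r<m$, call $w\in\mathcal W_r$ *wide* if its support contains a pair with $\sigma_{r+1}D_{ij}>10\theta\ell$. We claim that
$$\mathbb E\sum_{w\in\mathcal W_r\text{ wide}}\|w\|^2\le1.\tag{10}$$
For $r=0$, such a pair is at distance more than $2\ell^2$, and each hash keeps it together with probability below $1/2$. The expectation is then at most $n^32^{-q}\le1$. For $r\ge1$, such a pair has $\tau_rD_{ij}>10\ell$. A part $S$ containing it satisfies $\|\phi_S\|^2\le ne^{2H}\phi_i\phi_j$. By Lemma 6 and (1), the expectation is at most $n^3e^{2H}n^{-10}\le1$.

*Error of one stage.* By Lemma 2, the conditional mean of $Y_r$ given the earlier stages is $Y_{r-1}\circ P_r$, where $P_r$ is the matrix of that lemma for $\sigma=\sigma_r$. Put $\xi_r=Y_r-Y_{r-1}\circ P_r$. It has three contributions.

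First, let $w\in\mathcal W_{r-1}$ be a vector that is not wide. Its pieces contribute an average of $M$ independent matrices, each entrywise between $0$ and $(w\circ\phi)(w\circ\phi)^T\circ G_{1-\tau_r}$. By (1), the expected squared norm of each is at most
$$e^{80\theta\ell}\sum_{ij}w_i^2w_j^2e^{-2(1-\tau_r)D_{ij}}\le e^{100\theta\ell}a_{r-1}(w)^2.$$
The terms of $Y_{r-1}$ are entrywise nonnegative, so $\sum_wa_{r-1}(w)^2\le\|Y_{r-1}\|_F^2$. The total conditional variance from these vectors is therefore at most $\|Y_{r-1}\|_F^2/\ell^2$.

Second, a wide $w$ contributes a positive semidefinite matrix of expected trace $\|w\|^2$. Its expected deviation in Frobenius norm is at most $2\|w\|^2$. By (10), these deviations total at most $2\le\|G\|_F/\ell$.

Third, thinning has conditional variance
$$\sum_va_r(v)^2(1/p_v-1)\le4\eta\hat T\le16\|G\|_F^2/\ell^2.$$

Altogether,
$$\mathbb E\|\xi_r\|_F\le\big(\mathbb E\|Y_{r-1}\|_F+5\|G\|_F\big)/\ell.$$
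We have $\|Y_0\|_F\le\|G\|_F$, $\|Y_r\|_F\le\|Y_{r-1}\|_F+\|\xi_r\|_F$ and $m=o(\ell)$. Induction gives $\mathbb E\|Y_r\|_F\le2\|G\|_F$ and $\mathbb E\|\xi_r\|_F\le7\|G\|_F/\ell$.

*Total error.* The initial clustering separates $i$ from $j$ with probability at most $q\sqrt{D_{ij}}/\ell^2$. Hence
$$\mathbb E\|G-Y_0\|_F^2\le q\ell^{-2}\sqrt{\bar D}\,\|G\|_F^2=O(\ell^{-1/2})\|G\|_F^2.$$
Next, $G-Y_r=(G-Y_{r-1})\circ P_r+(G-G\circ P_r)-\xi_r$. Summing over the stages and using (3),
$$\mathbb E\|G-Y_m\|_F\le\Big(O(\ell^{-1/4})+\frac{m\sqrt\ell}h+\frac{7m}\ell\Big)\|G\|_F=o(1)\,\|G\|_F.$$
Markov's inequality gives the error bound.

*The Laplacian kernel.* The algorithm uses the points only through the numbers $D_{ij}$ and through samples of a centered Gaussian process whose increments have variance $D_{ij}$. For $D_{ij}=\|x_i-x_j\|_1$, this process is a sum of $d$ independent Brownian motions, one for each coordinate. After sorting, it can be sampled at $s$ points in time $O(sd\ell)$. The analysis is unchanged. ■

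**Corollary 9** *For every data set and every $\gamma_0>0$, $\prod_{j\in\mathbb Z}k(2^j\gamma_0)\le n$. Hence, for all but at most $1/\delta$ values of $j$, Theorem 8 gives memory $n^{1+\delta+o(1)}$ and time $d\,n^{1+\delta+o(1)}$ at $\gamma=2^j\gamma_0$.*

**Proof** We have $1\le k(\gamma)\le\mu(\gamma/2)/\mu(\gamma)$. The product of these ratios telescopes, and $\mu$ takes values in $[1/n,1]$. ■

## 6. Lower Bounds

The lower bounds allow $W$ to have entries of either sign. They rest on the same $\ell_{4/3}$ norm as the upper bounds.

**Lemma 10** *Suppose $\|G-B\|_F\le\delta\|G\|_F$ and $w^TBw\le\Lambda\|w\|_{4/3}^2$ for all $w$. If $\epsilon+2\delta<1$, then*
$$\mathrm{mem}_\epsilon(G)\ge\big((1-\delta)^2-(\epsilon+\delta)^2\big)\,\|G\|_F^2/\Lambda^2.$$

**Proof** Let $\tilde G=WW^T$ have relative error at most $\epsilon$. Summing over the columns $w$ of $W$,
$$\langle B,\tilde G\rangle\le\Lambda\sum_w\|w\|^2\sqrt{s(w)}\le\Lambda\Big(\sum_w\|w\|^4\Big)^{1/2}\sqrt{\mathrm{nnz}(W)}\le\Lambda\|\tilde G\|_F\sqrt{\mathrm{nnz}(W)}.$$
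Put $E=\|B\|_F^2-\|B-\tilde G\|_F^2$, so that $E\ge((1-\delta)^2-(\epsilon+\delta)^2)\|G\|_F^2>0$. Then $2\langle B,\tilde G\rangle=\|\tilde G\|_F^2+E\ge2\|\tilde G\|_F\sqrt E$. Comparing the two estimates proves the lemma. ■

### 6.1 Dependence on the Dimension

**Theorem 11** *Let $K(x-y)$ be a nonzero continuous kernel on $\mathbb R^d$ with $K\in L^2$, and let $\epsilon\in(0,1)$. The supremum of $\mathrm{mem}_\epsilon(G)/n$ over data sets is at least $(1-\epsilon^2)(27/16)^{d/2}$. For the Gaussian kernel and fixed $\epsilon$, it equals $(27/16)^{d/2}e^{O(\sqrt d)}$.*

**Proof** Divide $[0,R]^d$ into cubes $Q_i$ of side $\eta$, and take their centers as the data. Let $B_{ij}$ be the average of $K(x-y)$ over $Q_i\times Q_j$.

Beckner's (1975) sharp form of Young's inequality states that
$$\|f_1*f_2\|_2\le(16/27)^{d/4}\|f_1\|_{4/3}\|f_2\|_{4/3}.$$
Apply it to $f=\sum_iw_i\mathbf 1_{Q_i}$ and its reflection $\check f$:
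$$w^TBw=\eta^{-2d}\langle K,f*\check f\rangle\le\eta^{-d/2}(16/27)^{d/4}\|K\|_2\,\|w\|_{4/3}^2.$$
Let $\eta\to0$ and then $R\to\infty$. Riemann sums give $\|G-B\|_F=o(\|G\|_F)$ and $\|G\|_F^2=(1+o(1))\,n\eta^{-d}\|K\|_2^2$. Lemma 10 gives the lower bound, and Theorem 4 gives the Gaussian upper bound. ■

Thus no continuous square-integrable shift-invariant kernel has a better exponential rate than the Gaussian.

### 6.2 Dependence on the Number of Points

**Theorem 12** *Fix $\epsilon\in(0,1)$ and $C>0$. Draw $n$ points independently and uniformly from $\{0,1\}^d$, where $d=\lfloor\ln n/0.386\rfloor$, and let $\gamma=\ln(5/3)$. The Gaussian and Laplacian kernel matrices coincide, and with probability $1-o(1)$:*

*(a) $\mathrm{mem}_\epsilon(G)\ge n^{5/4}$.*

*(b) $\|G-A-L\|_F>\epsilon\|G\|_F$ whenever $\mathrm{nnz}(A)\le n^{1.57}$, $\mathrm{rank}(L)\le n^{0.57}$, and $\|A\|_F,\|L\|_F\le C\|G\|_F$.*

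**Proof** In terms of the parity functions $\chi_S$, the kernel is
$$K(x,y)=\sum_{S\subseteq[d]}\lambda_S\chi_S(x)\chi_S(y),\qquad\lambda_S=(1/5)^{|S|}(4/5)^{d-|S|}.$$
Put $\mu_0=\sum_S\lambda_S^2=(17/25)^d$. Since $\ln(25/17)<0.3857$, we have $n\mu_0\to\infty$. The kernel $K^2-\mu_0$ has nonnegative Fourier coefficients, so $\|G\|_F^2\ge n^2\mu_0$.

Under the weights $\lambda_S^2/\mu_0$, the size $|S|$ is binomial with parameter $1/17$. Let $\mathcal S$ consist of the sets with $\big||S|-d/17\big|\le d^{2/3}$. These sets carry $1-o(1)$ of the weight, and
$$R:=|\mathcal S|=e^{(0.22371\ldots+o(1))d},\qquad\lambda_*^2:=\max_{S\in\mathcal S}\lambda_S^2=e^{o(d)}\mu_0/R.$$
Let $B$ be the kernel matrix obtained by keeping only the terms in $\mathcal S$. Then $\mathbb E\|G-B\|_F^2\le n+o(n^2\mu_0)$. So $\|G-B\|_F=o(\|G\|_F)$ with probability $1-o(1)$. Let $X$ be the $n\times R$ matrix with rows $\chi(x_i)=(\chi_S(x_i))_{S\in\mathcal S}$. Then $0\preceq B\preceq\lambda_*XX^T$.

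*Fourth moments on the cube.* For a uniform sign $\xi$ and real $u,v$,
$$\mathbb E(u+\sqrt{0.35}\,v\xi)^4=u^4+2.1u^2v^2+0.1225v^4\le1.003(u^2+v^2)^2,$$
because $0.047^2\le0.003\cdot0.8805$. Such $L^2\to L^4$ bounds multiply under tensor products, by Minkowski's inequality (Beckner, 1975). For a unit vector $c\in\mathbb R^R$ and large $d$, it follows that
$$\mathbb E\langle c,\chi(x)\rangle^4\le1.003^d\Big(\sum_{S\in\mathcal S}0.35^{-|S|}c_S^2\Big)^2\le e^{0.1266d}.$$

*Fourth moments on the sample.* We use the matrix Chernoff bound (Tropp, 2012). Take independent positive semidefinite $N\times N$ matrices of norm at most 1, whose sum has mean $\preceq I$. Then for $t\ge1$, the sum has norm at least $t$ with probability at most $N(e/t)^t$.

Let $z_1,\dots,z_n$ be i.i.d. vectors in dimension at most $4^d$, with $\|z_i\|^2\le b$ and $\Sigma=\mathbb E\,z_iz_i^T$. Conjugating by $(n\Sigma+bI)^{-1/2}$ and taking $t=d$ shows that $\sum_iz_iz_i^T\preceq d\,(n\Sigma+bI)$ with probability $1-o(1)$. Apply this to $\chi(x_i)$ and to $\chi(x_i)\otimes\chi(x_i)$, testing the latter on $c\otimes c$. For all unit $c$ we get
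$$\|X\|_2^2\le d(n+R)\le2dn,\qquad\|Xc\|_4^4\le d\,(ne^{0.1266d}+R^2)\le2dn\,e^{0.1266d}.$$

*Part (a).* By Hölder's inequality,
$$w^TBw\le\lambda_*\|X^Tw\|^2\le\lambda_*\|w\|_{4/3}^2\sup_{\|c\|=1}\|Xc\|_4^2.$$
Lemma 10 now gives
$$\mathrm{mem}_\epsilon(G)\ge nR\,e^{-0.1266d-o(d)}\ge n\,e^{0.097d}\ge n^{5/4},$$
since $0.097/0.386>1/4$.

*Part (b).* We have $n^{0.57}\le e^{0.221d}$. Therefore $\mathrm{rank}(L)\,\|B\|_2^2=o(n^2\mu_0)$, and
$$\langle G,L\rangle\le\big(\|G-B\|_F+\sqrt{\mathrm{rank}(L)}\,\|B\|_2\big)\|L\|_F=o(\|G\|_F^2).$$

When pairs in the cube are weighted by $K^2$, their Hamming distance is binomial with parameter $9/34$. So the entries of $G$ at distance below $9d/34-d^{2/3}$ have squared sum $o(n^2\mu_0)$ with probability $1-o(1)$. Every other entry has square at most $e^{-0.27d}$, and any $n^{1.57}$ of those have squared sum $o(n)$. Thus $\langle G,A\rangle=o(\|G\|_F^2)$ as well, and $\|G-A-L\|_F\ge(1-o(1))\|G\|_F$. ■

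The number $1/\delta$ of exceptional scales in Corollary 9 also has the right order. Take the data set above, of size $n_0$, and perturb it slightly to make its points distinct. Form the Cartesian product of $m$ copies, with the $j$-th copy shrunk by $2^{-Nj}$. As $N\to\infty$, the Gaussian kernel matrix at scale $4^{Nj}\gamma$ tends to $I_p\otimes G\otimes J_q$, where $pq=n_0^{m-1}$.

The matrix $I_p\otimes B\otimes J_q$ satisfies the hypothesis of Lemma 10 with constant $\Lambda\sqrt q$, so the lower bound per point is unchanged. This single data set of $n=n_0^m$ points therefore needs $n^{1+\delta}$ nonzeros at $m=1/(4\delta)$ dyadic scales.

## 7. Conclusions and Discussions

Kernel matrices remain compressible during the whole passage from low-rank to block-diagonal structure. Overlapping clusters give a positive semidefinite approximation in $n^{4/3+o(1)}$ memory, which is polynomially smaller than the worst case of the other formats in Table 1. Only a bounded number of dyadic bandwidths can cost polynomially more than linear, and the exponential rate in the dimension is exactly $3\sqrt3/4$.

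Several questions remain. The worst-case exponent in $n$ lies between $5/4$ and $4/3$, and we have not determined it. The bounds on $\mathrm{mem}_\epsilon$ concern factorizations $WW^T$ and do not exclude savings from longer products of sparse matrices. Our guarantees are in relative Frobenius error, the measure used by Si, Hsieh, and Dhillon, and they do not imply a spectral approximation. Finally, the overhead in Theorem 8 is $\exp(O(\ln^{0.9}n))$. The result is asymptotic, and we have not tested the algorithm experimentally.
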